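# Under lattice hardness, polynomial time costs exactly one derivative in partially linear single-index models with growing Gaussian index covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study inference on a scalar linear coefficient in a heteroscedastic partially linear single-index model. The index covariates are Gaussian with unknown covariance and dimension $r=\lfloor n^\alpha\rfloor$, $0<\alpha<1$. The link has Hölder smoothness $s\ge2$ and average slope bounded away from zero. The linear covariate is bounded, and its conditional law is arbitrary apart from a lower bound on its mean conditional variance. Up to arbitrarily small powers of $n$, the minimax rate is $n^{-1/2}+(r/n)^{(s+1)/2}$. If continuous learning with errors is hard, which follows from worst-case quantum hardness of lattice problems, the best polynomial-time rate is $n^{-1/2}+(r/n)^{s/2}$, with the same proviso. The critical dimensions for root-$n$ inference are therefore $n^{1-1/(s+1)}$ and $n^{1-1/s}$. Below each of them we construct an empirical likelihood ratio with a chi-square limit. In a submodel where root-$n$ inference is always easy, the same two thresholds decide whether variance weighting can improve local power.

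## 1 Introduction

We observe $n$ independent copies of $(X,Z,Y)$ satisfying

$$Y=X\beta+g(Z^\top\theta)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\qquad \operatorname{Var}(\varepsilon\mid X,Z)=v(X,Z). \tag{1}$$

Here $X$ is scalar, $Z\in\mathbb R^r$, and $g,\theta,v$ are unknown. The target is $\beta$. The model goes back to Carroll et al. (1997). Zhu and Xue (2006) developed empirical likelihood for it, and Ma and Zhu (2013) found its efficient score under heteroscedasticity. Fang et al. (2018) used that score to build empirical likelihood in dimensions $o(n^{1/5})$. This leaves open how far the dimension can grow before root-$n$ inference, or the gain from efficient weighting, is lost.

Plug-in methods generally break down near $r=\sqrt n$. The same limit appears in general balancing bounds, whose error is the squared estimation error of the regression, here about $r/n$ (Hirshberg and Wager 2021; Gu et al. 2026). Lin et al. (2024) reach $n^{2/3}$ for parametric Z-estimators by the jackknife. For worst-case $s$-smooth functionals of a Gaussian mean, Koltchinskii and Zhilova (2021) obtain the threshold $n^{1-1/s}$; see also Chang and Kuchibhotla (2026). For index models, Cui et al. (2024) assume sparsity, and Eftekhari et al. (2021) require a symmetric law for all covariates.

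We determine the limit for model (1), and it depends on the available computing power. We assume that $Z$ is centred Gaussian, that $g$ has smoothness $s\ge 2$, and that $Eg'(Z^\top\theta)$ is bounded away from zero. The errors are sub-exponential with variance bounded below. The covariate $X$ is bounded and $E\operatorname{Var}(X\mid Z)$ is bounded below, but $E(X\mid Z)$ is not modelled. For $r=\lfloor n^\alpha\rfloor$, and up to arbitrarily small powers of $n$, the answer is as follows.

| Procedures | Optimal rate | Critical dimension | For $s=4$ |
|---|---|---|---|
| All | $n^{-1/2}+(r/n)^{(s+1)/2}$ | $n^{1-1/(s+1)}$ | $n^{4/5}$ |
| Polynomial time, under lattice hardness | $n^{-1/2}+(r/n)^{s/2}$ | $n^{1-1/s}$ | $n^{3/4}$ |

Earlier computational gaps for single-index models arise because the index is hard to find (Song et al. 2021; Damian et al. 2024). The gap here has a different source. Our hard instances have a strictly increasing, almost linear link, and least squares recovers their index at the parametric rate $\sqrt{r/n}$. The hard task is to remove a bias hidden *within the sampling error* of the estimated index.

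Several ingredients are borrowed. The upper bounds use Brillinger's (1982) linear estimate of the index, products of independent estimates as in Koltchinskii and Li (2023), and the balancing principle cited above. The lower bounds use paired nuisance perturbations (Robins et al. 2009), a cosine link tied to continuous learning with errors (Bruna et al. 2021; Song et al. 2021), and a Gaussian noise decomposition from lattice cryptography (Brakerski and Döttling 2020). The new steps are an iterated residual that removes index error to every order for an unknown link, and an embedding of a lattice problem at the scale $\sqrt{r/n}$. Together they give matching exponents.

Section 2 gives the method and the main results. Section 3 treats two special cases. The Appendix contains the assumptions and proofs.

## 2 Methodology and main results

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–4 of the Appendix, which formalize the conditions above. Fix $\alpha\in[1/3,1)$ with $r\le n^\alpha$; smaller dimensions are covered by taking $\alpha=1/3$. Fix $0<\kappa<(1-\alpha)/4$ and put

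$$\delta=n^{-(1-\alpha)/2},\quad \rho=n^{-\kappa},\quad h=\delta/\rho,\quad \ell=\lceil s\rceil-1,\quad J=\lceil1/\kappa\rceil .$$

Set aside $2J\ell+4$ disjoint auxiliary folds of size $m=\lfloor n/\log n\rfloor$. The other observations form the main sample. From a pair of folds compute

$$\hat\vartheta(b)=(m-r-1)\Big(\sum_{\rm first}Z_iZ_i^\top\Big)^{-1}\frac1m\sum_{\rm second}Z_i(Y_i-X_ib)=\hat\vartheta_Y-b\hat\vartheta_X .$$

At $b=\beta$ this is unbiased for a multiple of $\theta$. Form independent copies $\hat\vartheta^{0}$ and $\hat\vartheta^{tl}$ for $1\le t\le J$, $1\le l\le\ell$. Two folds remain.

**Step 1 (pilot).** Divide the plane into squares of side $\delta$. In one remaining fold, regress $Y$ on $X$ with a separate intercept for each square containing $(Z^\top\hat\vartheta^0_Y,Z^\top\hat\vartheta^0_X)$. Call the slope $\tilde\beta$. Put $\tilde\vartheta=\hat\vartheta^0(\tilde\beta)$, $\tilde T=Z^\top\tilde\vartheta$ and $\mathcal J=\{b:|b-\tilde\beta|\le\delta\log^2n\}$.

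**Step 2 (bins).** Use the bins $[kh,(k+1)h)$ for integers $k$ with $|kh|\le(\log n)^{1/4}$. In the last fold, fit a least squares line to $Y-X\tilde\beta$ against $\tilde T$ in each bin, and call its slope $\hat\gamma_k$. Retain the $N$ main observations whose $\tilde T_i$ lies in some bin $k(i)$. From now on, sums over $i$, the vectors $\mathbf X,\mathbf Y,\boldsymbol\varepsilon$ and the matrix $\mathbf Z$ refer to these observations.

**Step 3 (iterated residual).** Define matrices with columns indexed by $(k,j)$, $0\le j\le\ell$:

$$(B_0)_{i,kj}=1\{k(i)=k\}\Big(\frac{\tilde T_i-kh}{h}\Big)^j,\qquad B_t(b)_{i,kj}=1\{k(i)=k\}\prod_{l=1}^j\frac{Z_i^\top\hat\vartheta^{tl}(b)-kh}{h}.$$

With $Q=(B_0^\top B_0)^{-1}B_0^\top$, set

$$\hat{\boldsymbol\varepsilon}(b)=\{I-B_J(b)Q\}\cdots\{I-B_1(b)Q\}(\mathbf Y-\mathbf Xb). \tag{2}$$

The matrices $B_t(\beta)$ are conditionally independent, unbiased estimates of the polynomial basis in the true index.

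**Step 4 (instrument).** Let $w(x,z)$ be a supplied weight function, bounded above and away from zero and computable in polynomial time. The choice $w\equiv1$ is allowed. Write $w_i=w(X_i,Z_i)$. The *least squares instrument*, labelled $\iota=0$, is the vector $a$ that minimizes $\sum_ia_i^2/w_i$ subject to

$$a^\top\mathbf X=n,\qquad B_0^\top a=0,\qquad \sum_ia_i\hat\gamma_{k(i)}Z_i=0. \tag{3}$$

It is given by one weighted regression. The *balanced instrument*, labelled $\iota=1$, solves the same problem with the further constraints

$$\max_i|a_i|\le\log n,\qquad \sup_{u\in\mathbb R^r}\sum_k\sup_{x\in\mathbb R}\Big|\sum_{i:k(i)=k}a_i1\{Z_i^\top u\ge x\}\Big|\le n\delta\log n. \tag{4}$$

These amount to finitely many linear constraints, but their number is exponential in $r$.

For either instrument, put $\xi_i(b)=a_i\hat\varepsilon_i(b)$. Let $\hat\beta_\iota$ be the root of $\sum_i\xi_i(b)$ in $\mathcal J$, found by bisection to accuracy $1/n$. The empirical log-likelihood ratio is

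$$\mathcal L_\iota(b)=-2\log\sup\Big\{\prod_iN\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\xi_i(b)=0\Big\}.$$

If some step is undefined, set $\hat\beta_\iota=0$ and $\mathcal L_\iota=\infty$. For $\iota=0$ the whole procedure takes polynomially many arithmetic operations.

**Theorem 2.1** *Let $r\le n^\alpha$ and $\iota\in\{0,1\}$. Uniformly over $\mathcal P$,*

$$\hat\beta_\iota-\beta=O_P\big(n^{-1/2}+n^{-(s+\iota)(1-\alpha)/2+(s+1)\kappa}\big).$$

Define $\sigma_n^2=n^{-1}\sum_ia_i^2v(X_i,Z_i)$ and, with $U=Z^\top\theta$,

$$\mathcal I_0=\inf_{H,u}E\big[w\{X-H(U)-g'(U)Z^\top u\}^2\big],\qquad \mathcal I_1=\inf_HE\big[w\{X-H(Z)\}^2\big].$$

For $w=1/v$, $\mathcal I_0$ is the efficient information for $\beta$ of Ma and Zhu (2013). The quantity $\mathcal I_1\le\mathcal I_0$ is then the information in the partially linear model (Ma et al. 2006).

**Theorem 2.2** *Let $r\le n^\alpha$ with $\alpha<1-1/(s+\iota)$. Take $\kappa$ so small that $(s+\iota)(1-\alpha)-2(s+1)\kappa>1$. Uniformly over $\mathcal P$, for each fixed $t\in\mathbb R$,*

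$$\frac{\sqrt n(\hat\beta_\iota-\beta)}{\sigma_n}\xrightarrow{L}N(0,1),\qquad \mathcal L_\iota\Big(\beta+\frac t{\sqrt n}\Big)=\frac{\{\sqrt n(\hat\beta_\iota-\beta)-t\}^2}{\sigma_n^2}+o_P(1).$$

*In particular, $\mathcal L_\iota(\beta)\xrightarrow{L}\chi_1^2$. If $\sup|wv-1|\to0$, then $\sigma_n^2\le\mathcal I_\iota^{-1}+o_P(1)$.*

Thus the points of $\mathcal J$ at which $\mathcal L_\iota$ is below a chi-square quantile form an asymptotically valid confidence set. The next theorem shows that neither exponent in Theorem 2.1 can be improved. The term $n^{-1/2}$ is the usual parametric limit.

**Theorem 2.3** *Let $r=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and let $\kappa>0$.*

*(1) Every estimator satisfies*
$$\liminf_n\ \sup_{P\in\mathcal P}P\big(|\hat\beta-\beta|\ge n^{-(s+1)(1-\alpha)/2-\kappa}\big)\ge1/2 .$$

*(2) Under the hardness hypothesis in Assumption 5, every polynomial-time estimator satisfies*
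$$\liminf_n\ \sup_{P\in\mathcal P}P\big(|\hat\beta-\beta|\ge n^{-s(1-\alpha)/2-\kappa}\big)\ge1/2 .$$

*Both bounds already hold with $Z\sim N(0,I)$, $X\in\{-1,1\}$, $P(X=1\mid Z)\in[1/4,3/4]$ and $\sup|g'-1|\to0$.*

*Remark 1* The hard instances have an oscillating $E(X\mid Z)$. Requiring it to be $s'$-Hölder in the index, with $s'<1$, does not close the gap. The proof then gives part (2) with $s+s'$ in place of $s$.

*Remark 2* Our results do not settle root-$n$ inference exactly at the critical exponents. Unlike Fang et al. (2018), we take $X$ scalar and $Z$ Gaussian, and we treat the weights as supplied.

## 3 Two special cases: a known conditional mean of $X$ and a known link

Suppose first that $E(X\mid Z)=0$ is known. Root-$n$ inference is then easy for every $\alpha<1$, and the question is whether variance weighting helps. Young and Shah (2024) showed that influence functions with weights depending on $X$ lack a natural robustness property. We find the dimensions at which the gain from such weights is lost.

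Fix a finitely supported law $F$ on $[-1,1]$ with mean zero and positive variance, and a known function $v(x)\ge2$. Take the constant $L$ of the Appendix large enough, depending on $F$ and $v$. Let $\mathcal P_0\subset\mathcal P$ consist of the laws for which

- $E(X\mid Z)=0$;
- the density of $X$ given $Z$ with respect to $F$ is within $1/\log n$ of one;
- $\varepsilon\mid X,Z\sim N(0,v(X))$.

The weighted and unweighted least squares variances are

$$\sigma_{\rm w}^2=\Big\{\min_c\int\frac{(x-c)^2}{v(x)}\,dF\Big\}^{-1},\qquad \sigma_{\rm u}^2=\frac{\int x^2v\,dF}{(\int x^2dF)^2}.$$

Their ratio is unbounded. For $F$ uniform on $\{-1,0,1\}$ and $v=(2,2,2V)$, we have $\sigma_{\rm w}^2\le12$ and $\sigma_{\rm u}^2=3(1+V)/2$.

**Theorem 3.1** *Let $r=\lfloor n^\alpha\rfloor$, $0<\alpha<1$ and $t>0$. Consider tests of $\beta=0$ with uniform asymptotic level $\nu$ over $\mathcal P_0$. The largest attainable limiting worst-case power against $\beta=t/\sqrt n$ in $\mathcal P_0$ is $\Phi(t/\sigma-z_\nu)$, where $z_\nu=\Phi^{-1}(1-\nu)$ and $\sigma$ is as follows.*

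| | $\alpha<1-\frac1s$ | $1-\frac1s<\alpha<1-\frac1{s+1}$ | $\alpha>1-\frac1{s+1}$ |
|---|---|---|---|
| All tests | $\sigma_{\rm w}$ | $\sigma_{\rm w}$ | $\sigma_{\rm u}$ |
| Polynomial-time tests | $\sigma_{\rm w}$ | $\sigma_{\rm u}$, under Assumption 5 | $\sigma_{\rm u}$ |

In the middle range the efficiency bound is attainable, but under Assumption 5 it is not attainable in polynomial time, although the variance function is known.

The second special case shows that the gap is not caused by estimating the link.

**Theorem 3.2** *Let $r,\alpha,\kappa$ be as in Theorem 2.3. There is a known sequence of links $g_n$ such that parts (1) and (2) of that theorem hold over the laws in $\mathcal P$ with regression function $X\beta+g_n(Z^\top\theta)$, where $\theta\in\mathbb R^r$ is not normalized.*

## Appendix

Fix $s\ge2$ and $L\ge4$.

**Assumption 1** $Z\sim N(0,\Sigma)$ with $\Sigma$ unknown and nonsingular, and $\theta^\top\Sigma\theta=1$.

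**Assumption 2** $|g(0)|\le L$, $|g^{(j)}|\le L$ for $1\le j\le\ell$, and $|g^{(\ell)}(x)-g^{(\ell)}(y)|\le L|x-y|^{s-\ell}$. Moreover, $\mu=Eg'(U)\ge1/L$.

**Assumption 3** $|X|\le1$, $|\beta|\le L$ and $E\operatorname{Var}(X\mid Z)\ge1/L$.

**Assumption 4** Model (1) holds with $v\ge1/L$ and $E(e^{|\varepsilon|/L}\mid X,Z)\le2$.

**Assumption 5** (Continuous learning with errors) Fix any $A\ge1$. Draw $u$ uniformly from the unit sphere of $\mathbb R^d$. Consider polynomially many pairs $(z_i,\phi_i)$ with independent $z_i\sim N(0,I_d)$, where either

- $\phi_i=\sqrt d\,z_i^\top u+d^{-A}e_i \bmod 1$, with independent $e_i\sim N(0,1)$; or
- the $\phi_i$ are uniform on $[0,1)$, independent of each other and of everything else.

Every polynomial-time test has the same acceptance probability in the two cases, up to $o(1)$ as $d\to\infty$.

In the lower bounds, "polynomial time" allows randomized circuits of polynomial size. As usual, real numbers are handled to polynomially many bits, and rounding is suppressed.

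Bruna et al. (2021) give a polynomial-time quantum reduction to this testing problem from worst-case GapSVP and SIVP with polynomial approximation factors. In their normalization it applies when the frequency is at least $2\sqrt d$ and the ratio of frequency to noise is polynomial. Our frequency corresponds to $\sqrt{2\pi d}$. So Assumption 5 holds unless polynomial-size quantum circuits solve those lattice problems in infinitely many dimensions.

The procedure of Sect. 2 is invariant under invertible linear maps of $Z$, so we take $\Sigma=I$. We argue along an arbitrary sequence of laws in $\mathcal P$, which gives uniformity. The letters $c,C$ denote positive constants, $|\cdot|$ is the Euclidean norm, and "whp" means with probability tending to one. We write $R\prec x$, or $R=O_\prec(x)$, if $|R|\le n^\epsilon x$ whp for every $\epsilon>0$. Bounds on entries hold simultaneously over all observations and bins.

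Put $\vartheta=\mu\theta$, $T=Z^\top\vartheta$, $G(x)=g(x/\mu)$ and $\mathbf f=(G(T_i))_i$. Then $G'$ is bounded and Lipschitz, and $EG'(T)=1$. Let $K$ be the number of bins and $N_k$ the number of retained observations in bin $k$. Let $\Pi_0=B_0Q$. We repeatedly use

$$h^2\le\delta,\quad h\le\rho,\quad (nh)^{-1/2}\le\delta,\quad r+K\le Cn\delta^2,\quad \|\mathbf Z\|_{\rm op}\le2\sqrt n\ \text{ whp}.$$

**Lemma A.1** *Under Assumptions 1–4:*

*(a) $E\hat\vartheta(\beta)=\vartheta$, $\operatorname{Cov}\hat\vartheta(\beta)\preceq(C/m)I$ and $E|\hat\vartheta_X|^2\le C$.*

*(b) $\tilde\beta-\beta=O_P(\delta\log n)$ and $|\tilde\vartheta-\vartheta|\prec\delta$. In the main sample and the last fold, $\tilde T_i-T_i\prec\delta$.*

*(c) $N/n\to1$ in probability and $1/N_k\prec1/(nh)$. Whp the entries of block $k$ of $Q$ are at most $C/N_k$ in modulus. Also $\|Q\boldsymbol\varepsilon\|_\infty\prec\delta$.*

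*(d) $\hat\gamma_k-G'(kh)\prec\rho$, and each line in Step 2 is within $O_\prec(\delta)$ of $G$ on its bin.*

*Proof* (a) Write $\hat\vartheta(\beta)=Wy$, where $W$ is the normalized inverse Wishart matrix and $y$ is the independent sample mean. Stein's identity gives $Ey=\mu\theta$. Also $\operatorname{Cov}y\preceq(C/m)I$, so $E|y|^2\le C$. The inverse Wishart moments (von Rosen 1988) give $EW=I$ and

$$\operatorname{Var}(u^\top Wx)=\frac{(m-r+1)(u^\top x)^2+(m-r-1)|u|^2|x|^2}{(m-r)(m-r-3)}\le\frac{C|u|^2|x|^2}m .$$

Conditioning on $y$ proves the first two claims. The third follows in the same way, since $|E(ZX)|\le1$.

(b) By (a) and Gaussian tails, $\max_i|Z_i^\top\{\hat\vartheta^0(\beta)-\vartheta\}|=O_P(\delta\log n)$ in the pilot fold. Hence $G(T_i)$ varies by $O_P(\delta\log n)$ within each square. The number of occupied squares is $O_P(\delta^{-2}\log n)=o_P(m)$.

Within this fold, let $x=(X_i)_i$ and $V=(X_i-E(X_i\mid Z_i))_i$. Let $R$ be the projection on the indicators of the squares, and $\tilde x=(I-R)x$. The conditional mean of $|RV|^2$ is at most $\operatorname{rank}R$. Therefore, whp,

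$$2\sqrt m\,|\tilde x|\ge V^\top\tilde x\ge V^\top x-|RV|\sqrt m\ge m/(2L).$$

Since $\tilde\beta-\beta=\sum\tilde x_i\{G(T_i)+\varepsilon_i\}/|\tilde x|^2$, the first claim follows. The others follow from (a) and the independence of $\tilde\vartheta$ from the later samples.

(c) Whp $|\tilde\vartheta|\in[1/(2L),2L]$. Given $\tilde\vartheta$, the density of $\tilde T$ on the bins lies between $e^{-C\sqrt{\log n}}$ and $C$, and varies by a factor $1+o(1)$ on each bin. The bins have total probability $1-o(1)$. Chernoff's bound gives the claims on counts.

By Hoeffding's inequality, the blocks of $B_0^\top B_0$ divided by $N_k$ converge uniformly to the nonsingular matrix $(1/(j+j'+1))_{j,j'=0}^{\ell}$. This bounds $Q$. Bernstein's inequality then gives $\|Q\boldsymbol\varepsilon\|_\infty\prec(nh)^{-1/2}\le\delta$.

(d) In bin $k$, $Y_i-X_i\tilde\beta=G(kh)+G'(kh)(\tilde T_i-kh)+\varepsilon_i+O_\prec(\delta)$. Apply the argument of (c) to the last fold, with degree one. ∎

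**Lemma A.2** *Both instruments exist whp. They satisfy $n^{-1}\sum_ia_i^2/w_i\le\mathcal I_\iota^{-1}+o_P(1)$, $|a|\le C\sqrt n$ whp, and $\|a\|_\infty\prec\delta\sqrt n$.*

*Proof* Let $\Gamma=\operatorname{diag}(\hat\gamma_{k(i)})$, and let $\Pi$ be the orthogonal projection on the columns of $(B_0,\Gamma\mathbf Z)$. Let $a^\circ$ be $w$ times the minimizing residual in the definition of $\mathcal I_\iota$. Then $E(a^\circ X)=E(a^{\circ2}/w)=\mathcal I_\iota\ge c$.

We show below that $a^\circ$ has bounded moments and that its vector of sample values satisfies $|\Pi a^\circ|=o_P(\sqrt n)$. It follows that

$$a^*=\frac{n(I-\Pi)a^\circ}{\mathbf X^\top(I-\Pi)a^\circ}=\{\mathcal I_\iota^{-1}+o_P(1)\}(I-\Pi)a^\circ$$

satisfies (3) and has objective value $n\{\mathcal I_\iota^{-1}+o_P(1)\}$. This proves the first two bounds once $a^*$ is shown to be feasible.

*Case $\iota=1$.* Here $a^\circ$ is bounded and $E(a^\circ\mid Z)=0$. Condition on the auxiliary folds and on all $Z_i$, which fixes $\Pi$. Then $|\Pi a^\circ|^2=O_P(r+K)=o_P(n)$.

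The left side of the second constraint in (4) is the maximum of $a^\top\varphi$ over vectors with entries $\varphi_i=\epsilon_{k(i)}1\{Z_i^\top u\ge x_{k(i)}\}$, where $\epsilon_k=\pm1$. The indicators are halfspace patterns in dimension $r+K$. By Sauer's lemma there are at most $2^K(n+1)^{r+K}$ such vectors. Hoeffding's inequality and a union bound give, whp,

$$\max_\varphi|\varphi^\top(I-\Pi)a^\circ|\le Cn\delta\sqrt{\log n},\qquad\|(I-\Pi)a^\circ\|_\infty\le C\sqrt{\log n}.$$

So $a^*$ satisfies (4). The bound on $\|a\|_\infty$ follows from (4).

*Case $\iota=0$.* Let $\mathbf Z_\perp$ hold the $r-1$ coordinates orthogonal to $\tilde\vartheta$. Given the auxiliary folds and the $\tilde T_i$, its entries are independent standard normal. Since $\Gamma\mathbf Z\tilde\vartheta$ lies in the range of $B_0$, the matrix $\Pi-\Pi_0$ projects on the range of $D\mathbf Z_\perp$, where $D=(I-\Pi_0)\Gamma$.

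The symmetric matrix $D$ has eigenvalues $\hat\gamma_k$ with multiplicities $N_k-\ell-1$, and its other eigenvalues are zero. We have $P\{G'(T)\ge1/2\}\ge c$. By Lemma A.1(d), whp $\|D\|_{\rm op}\le C$ and at least $cn$ eigenvalues exceed $1/4$. As $r=o(n)$, the least singular value of $D\mathbf Z_\perp$ is whp at least $c\sqrt n$. Its rows have squared norms $O_\prec(r)$. Consequently,

$$\Pi_{ii}\prec\frac1{nh}+\frac rn\le2\delta^2,\qquad |\Pi a^\circ|\le C|\Pi_0a^\circ|+Cn^{-1/2}|\mathbf Z^\top\Gamma a^\circ|. \tag{5}$$

Write $a^\circ=w\{X-H(U)-g'(U)Z^\top u\}$ with $u\perp\theta$. The projected part has bounded second moment, equal to $EH(U)^2+|u|^2Eg'(U)^2$. Hence $|u|\le C$. The normal equations are $E(a^\circ\mid U)=0$ and $E\{a^\circ g'(U)Z\}=0$. The first shows that $H$ is bounded, so $|a^\circ|\le C(1+|Z^\top u|)$.

Let $\varphi$ be the function of $\tilde T$ that defines a column of $B_0$. Then $E\{a^\circ\varphi(T)\}=0$. When $|\tilde T-T|\le\delta'$, the difference $|\varphi(\tilde T)-\varphi(T)|$ is at most one if $T$ is within $\delta'$ of an endpoint of the bin. Otherwise it is at most $\ell\delta'/h$ on the bin and zero off it. Take $\delta'=|\tilde\vartheta-\vartheta|\log n$ and use Gaussian tails to get $E\{a^\circ\varphi(\tilde T)\mid\tilde\vartheta\}\prec\delta$. Bernstein's inequality now gives $\|Qa^\circ\|_\infty\prec\delta/h+(nh)^{-1/2}\le2\rho$. Thus $|\Pi_0a^\circ|=o_P(\sqrt n)$.

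In $\mathbf Z^\top\Gamma a^\circ$, replace $\hat\gamma_{k(i)}$ by $G'(T_i)$ and restore the discarded main observations. By the operator norm bound on the design, this changes the vector by $o_P(n)$. The resulting sum has mean zero and norm $O_P(\sqrt{nr})=o_P(n)$. So (5) gives $|\Pi a^\circ|=o_P(\sqrt n)$.

Finally, $a_i=\lambda w_i(X_i-\hat x_i)$, where $\hat x$ is the weighted least squares fit of $\mathbf X$ in the range of $\Pi$, and $\lambda=n^{-1}\sum_ia_i^2/w_i\le C$ whp. By (5), $|\hat x_i|\le\Pi_{ii}^{1/2}|\hat x|\prec\delta\sqrt n$. ∎

For a family $u=(u_{tl})$ of vectors in $\mathbb R^r$, define $B_t$ as in Step 3 with $u_{tl}$ in place of $\hat\vartheta^{tl}(b)$. Put

$$M_t=I-B_tQ,\qquad S(u,y)=n^{-1}a^\top M_J\cdots M_1y .$$

The function $S$ is affine in each $u_{tl}$ separately.

**Lemma A.3** *Let $y=\mathbf Y-\mathbf Xb$. The following bounds hold uniformly over any set of $(u,b)$ on which $Z_i^\top(u_{tl}-\vartheta)\prec\delta$ and $b-\beta\prec\delta$ uniformly:*

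$$|M_t^\top\cdots M_J^\top a-a|\prec\rho\sqrt n,\qquad\|M_J\cdots M_1y-\boldsymbol\varepsilon\|_\infty\prec\rho,\qquad|\nabla_{u_{tl}}S(u,y)|\prec\rho .$$

*Proof* The matrix $E_t=B_t-B_0$ has entries $O_\prec(\rho)$, and its columns with $j=0$ vanish. So $E_tQ$ is block diagonal with entries $O_\prec(\rho/N_k)$. Since $M_t=I-\Pi_0-E_tQ$, every nonempty product of the $M_t$ equals $I-\Pi_0+O_\prec(\rho)$, in both the Euclidean and the supremum operator norm. As $\Pi_0a=0$, the first bound follows.

Let $\mathbf c_{kj}=h^jG^{(j)}(kh)/j!$. Taylor's theorem gives $\mathbf f=B_0\mathbf c+O_\prec(\delta)$ entrywise. By Lemma A.1(c),

$$Qy=\mathbf c+O_\prec(\delta),\qquad(I-\Pi_0)y=\boldsymbol\varepsilon+O_\prec(\delta). \tag{6}$$

Since $\|y\|_\infty\prec1$, the second bound follows.

For the third, put $a^{(t)}=M_{t+1}^\top\cdots M_J^\top a$ and $\mathbf c^{(t)}=QM_{t-1}\cdots M_1y$. Differentiation gives, with $k=k(i)$,

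$$\nabla_{u_{tl}}S=-\frac1n\sum_ia^{(t)}_ip_iZ_i,\qquad p_i=\frac1h\sum_{j=l}^\ell\mathbf c^{(t)}_{kj}\prod_{l'\le j,\ l'\ne l}\frac{Z_i^\top u_{tl'}-kh}h .$$

We have $QM_t=-QE_tQ$. Also $E_1\mathbf c\prec\rho h=\delta$ entrywise, because $|\mathbf c_{kj}|\le Ch$ for $j\ge1$. So (6) gives $\mathbf c^{(t)}\prec\delta$, and hence $p_i\prec\rho$, whenever $t\ge2$. For $t=1$, (6), $h\le\rho$ and Lemma A.1(d) give $p_i=1\{l=1\}\hat\gamma_{k(i)}+O_\prec(\rho)$.

In all cases, the vector $(a_i^{(t)}p_i)_i$ is within Euclidean distance $O_\prec(\rho\sqrt n)$ of $1\{t=l=1\}\Gamma a$. Now use $\mathbf Z^\top\Gamma a=0$ and $\|\mathbf Z\|_{\rm op}\le2\sqrt n$. ∎

### Proof of Theorem 2.1

Let $\Psi(b)=n^{-1}\sum_i\xi_i(b)=S((\hat\vartheta^{tl}(b)),\mathbf Y-\mathbf Xb)$. By Lemma A.1, Lemma A.3 applies uniformly for $b\in\mathcal J$. The chain rule, $|\hat\vartheta_X^{tl}|=O_P(1)$ and $a^\top\mathbf X=n$ give

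$$\sup_{b\in\mathcal J}|\Psi'(b)+1|\prec\rho. \tag{7}$$

In $\Psi(\beta)$, replace the vectors $\hat\vartheta^{tl}(\beta)$ by $\vartheta$ one at a time. Each replacement changes $S$ by exactly the inner product of a gradient with $\hat\vartheta^{tl}(\beta)-\vartheta$. That gradient is independent of $\hat\vartheta^{tl}$ and has norm $O_\prec(\rho)$. Lemma A.1(a) and the conditional Chebyshev inequality yield

$$\Psi(\beta)=n^{-1}a^\top(I-BQ)^J(\mathbf f+\boldsymbol\varepsilon)+O_\prec(\rho n^{-1/2}),$$

where $B_{i,kj}=1\{k(i)=k\}\{(T_i-kh)/h\}^j$. The vector $a$ and the matrices $B,Q$ depend only on the covariates and the auxiliary folds. So the first bound of Lemma A.3 gives $a^\top(I-BQ)^J\boldsymbol\varepsilon=a^\top\boldsymbol\varepsilon+O_\prec(\rho\sqrt n)$.

Write $\mathbf f=B\mathbf c+\mathbf e$, where $\mathbf e$ is the vector of Taylor remainders. Then

$$(I-BQ)^J\mathbf f=B(I-QB)^J\mathbf c+\mathbf e^*,\qquad \mathbf e^*=\mathbf e-B\sum_{j=0}^{J-1}(I-QB)^jQ\mathbf e .$$

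The matrix $I-QB=Q(B_0-B)$ has supremum operator norm $O_\prec(\rho)$. So the first term has entries $O_\prec(\rho^J)=O_\prec(1/n)$.

Whp every $T_i$ with $k(i)=k$ lies in $[kh-h,kh+2h]$, and $\mathbf e^*_i=e_k(T_i)$. Here $e_k$ is the Taylor remainder of $G$ minus a polynomial in $(x-kh)/h$ with coefficients $O(h^s)$. Thus $|e_k|\le Ch^s$ and $|e_k'|\le Ch^{s-1}$ on that interval.

For $\iota=0$, the Cauchy–Schwarz inequality gives $|a^\top\mathbf e^*|\le Cnh^s$. For $\iota=1$, write

$$e_k(T_i)=e_k(kh-h)+\int_{kh-h}^{kh+2h}1\{Z_i^\top\vartheta\ge x\}\,e_k'(x)\,dx .$$

The constant term is removed by $B_0^\top a=0$. Applying (4) with $u=\vartheta$ gives $|a^\top\mathbf e^*|\le Ch^sn\delta\log n$. In both cases,

$$\Psi(\beta)=n^{-1}a^\top\boldsymbol\varepsilon+O_\prec(\rho n^{-1/2}+h^s\delta^\iota),\qquad n^{-1}a^\top\boldsymbol\varepsilon=O_P(n^{-1/2}). \tag{8}$$

This is $o_P(\delta)$, because $\kappa<(1-\alpha)/4$. By (7) and Lemma A.1(b), $\Psi$ has whp a unique root in $\mathcal J$, and

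$$\hat\beta_\iota-\beta=\Psi(\beta)\{1+O_\prec(\rho)\}+O(1/n). \tag{9}$$

The theorem follows from $h^s\delta^\iota=n^{-(s+\iota)(1-\alpha)/2+s\kappa}$. ∎

### Proof of Theorem 2.2

By (8) and (9), $\sqrt n(\hat\beta_\iota-\beta)=n^{-1/2}a^\top\boldsymbol\varepsilon+o_P(1)$. Since $n=a^\top\mathbf X\le|a|\sqrt n$, Lemma A.2 gives $c\le\sigma_n^2\le C$ whp. It also gives $\max_i|a_i|=o_P(\sqrt n)$. Lyapunov's theorem, applied conditionally on the covariates and the auxiliary folds, proves normality.

Let $b=\beta+t/\sqrt n$ and $\xi_i=\xi_i(b)$. By (7), Lemma A.3 and the conditional Chebyshev inequality,

$$n^{-1/2}\sum_i\xi_i=\sqrt n(\hat\beta_\iota-\beta)-t+o_P(1),\quad n^{-1}\sum_i\xi_i^2=\sigma_n^2+o_P(1),\quad\max_i|\xi_i|=o_P(\sqrt n).$$

The $\xi_i$ take both signs whp, since otherwise $\sum\xi_i^2\le\max|\xi_i|\,|\sum\xi_i|=o_P(n)$. As in Owen (1990), the Lagrange multiplier $\lambda$ satisfies

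$$|\lambda|\sum_i\xi_i^2\le\big(1+|\lambda|\max_i|\xi_i|\big)\Big|\sum_i\xi_i\Big|,$$

so $\lambda=O_P(n^{-1/2})$. Taylor expansion gives $\mathcal L_\iota(b)=(\sum\xi_i)^2/\sum\xi_i^2+o_P(1)$. The variance bound is contained in Lemma A.2. ∎

### A construction for the lower bounds

Let $r=\lfloor n^\alpha\rfloor$. Fix $0<\kappa_0<\alpha$ and put

$$d=\lfloor n^{\kappa_0}\rfloor,\qquad\tau=\{r/(64nd)\}^{1/2}\asymp n^{-(1-\alpha+\kappa_0)/2}.$$

Fix a finitely supported law $F$, a function $v\ge2$, and a function $q$ with $\int q\,dF=0$. Take constants $\eta_0,\eta_1,\eta_2$, possibly depending on $n$, with $|\eta_1q|\le1/2$ and $|\eta_0|,|\eta_2|\le1$. For $\zeta\in\mathbb R/\mathbb Z$, let $\mathsf K_\zeta$ be the law of $(X,e)$ given by

$$X\sim\{1+\eta_1q(x)\cos2\pi\zeta\}F(dx),\qquad e\mid X\sim N\big(\eta_0+\eta_2\cos2\pi\zeta,\ v(X)-1\big).$$

Let $Z\sim N(0,I_r)$ and $Y=Z^\top\theta+e+e'$, with $e'\sim N(0,1)$ independent of the rest. Write $\mathbb P_\theta$ for the law of $(X,Z,Y)$ when $\zeta=Z^\top\theta/\tau$. Write $\mathbb Q_\theta$ for its law when $\zeta$ is uniform and independent of $Z$. Let $\bar{\mathbb P}$ and $\bar{\mathbb Q}$ be the mixtures of $\mathbb P_\theta^n$ and $\mathbb Q_\theta^n$ over $\theta\sim N(\theta_0,I/(8n))$, where $\theta_0$ is the first coordinate vector.

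**Lemma A.4** *(1) If $n(\eta_1^2+\eta_2^2)=o(r)$, the total variation distance between $\bar{\mathbb P}$ and $\bar{\mathbb Q}$ tends to zero.*

*(2) Under Assumption 5, and without that condition, every polynomial-time test has the same acceptance probability under $\bar{\mathbb P}$ and $\bar{\mathbb Q}$, up to $o(1)$.*

*Proof* Write $\theta=\theta_0+\Delta_1+\Delta_2$ with independent $\Delta_1,\Delta_2\sim N(0,I/(16n))$. We first generate the responses from $\mathcal D=(\Delta_1,(Z_i,X_i,e_i)_{i\le n})$, without using $\Delta_2$.

Let $\mathbf Z$ now be the full $n\times r$ design. Whp $\|\mathbf Z\|_{\rm op}^2\le8n$. On this event draw $\omega\sim N(0,I-\mathbf Z\mathbf Z^\top/(8n))$ and output

$$\mathbf Y=\mathbf Z(\theta_0+2\Delta_1)+(e_i)_i+\omega=\mathbf Z\theta+(e_i)_i+\{\mathbf Z(\Delta_1-\Delta_2)+\omega\}. \tag{10}$$

Under either rule for $\zeta$, the vector $\Delta_1-\Delta_2\sim N(0,I/(8n))$ is independent of $\theta$ and of all $(Z_i,X_i,e_i)$. Given these variables, the term in braces is therefore $N(0,I_n)$. So one polynomial-time map sends the two laws of $\mathcal D$ to $\bar{\mathbb P}$ and $\bar{\mathbb Q}$, up to $o(1)$ in total variation. It remains to compare the two laws of $\mathcal D$.

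(1) Condition on $\Delta_1$, and assume $|\Delta_1|\le1/4$, which holds whp. Put $\bar{\mathsf K}=\int_0^1\mathsf K_\zeta\,d\zeta$ and

$$R(\zeta,\zeta')=\int\frac{d\mathsf K_\zeta\,d\mathsf K_{\zeta'}}{d\bar{\mathsf K}}-1 .$$

Then $\iint R=0$. By the Cauchy–Schwarz inequality and convexity,

$$|R|\le\sup_{\zeta,\zeta'}\chi^2(\mathsf K_\zeta\|\mathsf K_{\zeta'})\le C(\eta_1^2+\eta_2^2).$$

With $\theta,\theta'$ conditionally independent copies, the chi-square divergence between the two conditional laws of $\mathcal D$ is

$$E_{\theta,\theta'}\{1+E_ZR(Z^\top\theta/\tau,Z^\top\theta'/\tau)\}^n-1. \tag{11}$$

Outside an event of probability $Ce^{-cr}$, we have $|\theta|,|\theta'|\in[1/2,3/2]$, and the squared distance from $\theta'$ to the line spanned by $\theta$ is at least $(r-1)/(32n)$. This follows from chi-square tail bounds and Anderson's inequality.

The least eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace. So, off the exceptional event, the covariance of $(Z^\top\theta,Z^\top\theta')/\tau$ has least eigenvalue at least $cr/(n\tau^2)\ge cd$. The Fourier series of its density modulo one shows that this density is $1+O(e^{-cd})$. Hence (11) is at most

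$$\{1+O(e^{-cd})\}^n-1+C\exp\{-cr+Cn(\eta_1^2+\eta_2^2)\}\to0 .$$

(2) Take $n$ pairs $(z_i,\phi_i)$ from Assumption 5, with $A$ so large that $d^A\ge n^2$. Extend each $z_i$ to $\bar z_i\in\mathbb R^r$ with fresh standard normal coordinates. Draw a Haar orthogonal matrix $O$, the vector $\Delta_1$, and $\varrho\ge0$ with $\varrho^2\sim(4d/r)\chi_r^2$. Whp $\varrho^2\ge d$. Set

$$Z_i=O\bar z_i,\qquad\zeta_i=\phi_i+(\varrho^2-d)^{1/2}\bar z_{i,d+1}+Z_i^\top(\theta_0+\Delta_1)/\tau\pmod1 ,$$

and draw $(X_i,e_i)\sim\mathsf K_{\zeta_i}$.

If the $\phi_i$ are uniform, so are the $\zeta_i$, independently of $(\mathbf Z,\Delta_1)$. In the other case define

$$\Delta_2=\tau O\big(\sqrt d\,u^\top,\ (\varrho^2-d)^{1/2},\ 0,\dots,0\big)^\top .$$

This vector has a uniform direction and squared length $\tau^2\varrho^2\sim\chi^2_r/(16n)$. It is independent of $(\mathbf Z,\Delta_1)$. So, apart from the negligible event $\varrho^2<d$, it has the required law. Moreover, $\zeta_i$ equals $Z_i^\top\theta/\tau$ plus Gaussian noise of standard deviation $d^{-A}$, modulo one. The map $\zeta\mapsto\mathsf K_\zeta$ is Lipschitz in total variation, so deleting this noise changes the law of $\mathcal D$ by $O(nd^{-A})=o(1)$.

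Since $n$ is polynomial in $d$, a test that separates $\bar{\mathbb P}$ from $\bar{\mathbb Q}$ along a subsequence would, through (10), contradict Assumption 5. ∎

### Proof of Theorem 2.3

Under the mixing law, $|\theta|\to1$ in probability. Under $\mathbb P_\theta$, model (1) holds with $\beta=0$, index $\theta/|\theta|$, errors $N(0,v(X))$, and link

$$g(x)=\eta_0+|\theta|x+\eta_2\cos(2\pi|\theta|x/\tau).$$

If $\eta_0\to0$ and $\eta_2=o(\tau^s)$, the derivatives of the last term up to order $\ell$ and its Hölder seminorm tend to zero. So Assumption 2 holds and $\sup|g'-1|\to0$.

Take $F$ uniform on $\{-1,1\}$, $q(x)=x$, $v=2$, $\eta_0=0$ and $\eta_2=\tau^s/\log n$. Take $\eta_1=\tau$ for part (1) and $\eta_1=1/2$ for part (2).

Under $\mathbb Q_\theta$, the conditional density of $\zeta$ given $(X,Z)$ is $1+\eta_1X\cos2\pi\zeta$. Hence

$$E(Y\mid X,Z)=\tfrac12\eta_1\eta_2X+Z^\top\theta .$$

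This is model (1) with $\beta=\eta_1\eta_2/2$. Its error is $N(0,2)$ plus an independent, conditionally centred term bounded by $2\eta_2$. Both $\mathbb P_\theta$ and $\mathbb Q_\theta$ belong to $\mathcal P$, except for a set of $\theta$ with vanishing probability.

Apply Lemma A.4 to the test $1\{|\hat\beta|\ge\eta_1\eta_2/4\}$, noting for part (1) that $n\tau^2=o(r)$. Its two error probabilities sum to $1-o(1)$, and either error implies $|\hat\beta-\beta|\ge\eta_1\eta_2/4$. Taking $\kappa_0$ small proves both parts. The choice $\eta_1=\tau^{s'}/2$ proves Remark 1. ∎

### Proof of Theorem 3.1

*Attainment.* With $w=1/v$ we have $\mathcal I_0\ge\mathcal I_1=\sigma_{\rm w}^{-2}+o(1)$ uniformly on $\mathcal P_0$. Let $\alpha<1-1/(s+\iota)$, and reject when $\operatorname{sign}(\hat\beta_\iota)\mathcal L_\iota(0)^{1/2}>z_\nu$. By Theorem 2.2 this test has asymptotic level $\nu$ and power at least $\Phi(t/\sigma_{\rm w}-z_\nu)-o(1)$.

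For any $\alpha<1$, let $\hat f_i$ be the line of Step 2 evaluated at $\tilde T_i$. Since $E(X\mid Z)=0$, Lemma A.1(d) gives $\sum_iX_i\{G(T_i)-\hat f_i\}=o_P(\sqrt n)$. Thus

$$\Big(n\int x^2v\,dF\Big)^{-1/2}\sum_iX_i(Y_i-\hat f_i)$$

is asymptotically $N(0,1)$ under the null and $N(t/\sigma_{\rm u},1)$ under the alternative. This attains $\sigma_{\rm u}$ in polynomial time.

*Bounds on power.* Consider the alternative with $X\sim F$ independent of $Z$, mean $Z^\top\theta+tX/\sqrt n$, and errors $N(0,v(X))$. Compare it with the same law after lowering the mean by $t\psi(X)/\sqrt n$. Even if $\theta$ is revealed, the Neyman–Pearson lemma bounds the power of a test with size $\nu+o(1)$ under the second law by

$$\Phi\Big\{t\Big(\int\psi^2/v\,dF\Big)^{1/2}-z_\nu\Big\}+o(1). \tag{12}$$

For $\psi(x)=x-c$ the second law is a null member of $\mathcal P_0$. Minimizing over $c$ shows that $\sigma_{\rm w}$ cannot be improved.

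Now take

$$\psi(x)=xv(x)\frac{\int x^2dF}{\int x^2v\,dF},\qquad c_0=\int(x-\psi)\,dF,\qquad q=x-\psi-c_0 .$$

Then $\int q\,dF=\int xq\,dF=0$ and $\int\psi^2/v\,dF=\sigma_{\rm u}^{-2}$. Set $\eta_0=tc_0/\sqrt n$ and $\eta_2=2t/(\eta_1\sqrt n)$, with $\eta_1$ chosen as follows.

- For polynomial-time tests and $\alpha>1-1/s$, take $\eta_1=(\log n)^{-2}$ and $s(1-\alpha+\kappa_0)<1$.
- For arbitrary tests and $\alpha>1-1/(s+1)$, take $\eta_1=\tau$ and $(s+1)(1-\alpha+\kappa_0)<1$.

In both cases $\eta_2=o(\tau^s)$ and $\eta_2=O(n^{-1/3})$. Hence $\mathbb P_\theta$ is a null member of $\mathcal P_0$, apart from a set of $\theta$ with vanishing probability. By the appropriate part of Lemma A.4, the test has size at most $\nu+o(1)$ under $\bar{\mathbb Q}$.

Under $\mathbb Q_\theta$, $X\sim F$ is independent of $Z$, and the conditional mean of $Y$ is $Z^\top\theta+t\{X-\psi(X)\}/\sqrt n$. The error is $N(0,v(X))$ plus a conditionally centred variable $\xi$ with $|\xi|\le2\eta_2$. Given $X$, its chi-square divergence from $N(0,v(X))$ is $E\exp(\xi\xi'/v)-1=O(\eta_2^4)$, where $\xi'$ is an independent copy. Since $n\eta_2^4\to0$, we may delete $\xi$. Then (12) gives the bound with $\sigma_{\rm u}$. ∎

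### Proof of Theorem 3.2

Use the constants from the proof of Theorem 2.3, and let $g_n(x)=x+\eta_2\cos(2\pi x/\tau)$. Form two models with this link.

- Start from $\mathbb P_\theta$. Add $\eta_2\cos2\pi\zeta'$ to $Y$, with $\zeta'$ uniform and independent. This model has $\beta=0$.
- Start from the version of $\mathbb P_\theta$ with $\eta_1$ replaced by zero. Add $\eta_2\cos2\pi\zeta'$ to $Y$, where $\zeta'$ is drawn afresh from the density $1+\eta_1X\cos2\pi\zeta'$. This model has $\beta=\eta_1\eta_2/2$.

Both belong to $\mathcal P$ as before, and both modifications take polynomial time. When the phase $Z^\top\theta/\tau$ is replaced by an independent uniform phase, the two models coincide. Indeed, given $X$, each response then contains one uniform phase and one independent tilted phase. Apply Lemma A.4 to each model and conclude as in Theorem 2.3. ∎
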